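# FROM UNKNOWN I.I.D. NOISE TO GAUSSIAN NOISE IN IMAGE RESTORATION, FOR BLURS OF ORDER ABOVE ONE HALF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Gaussian noise in image restoration is usually treated by changing the data-fitting term, after which parameter rules designed for Gaussian noise lose their justification. In this paper, we change the data instead. We consider bounded images of bounded variation on a periodic $N\times N$ grid, a blur of order greater than $1/2$, and additive i.i.d. noise with an arbitrary unknown law. We give one randomized algorithm whose output is within statistical distance $O(1/\log N)$ of the blurred image plus Gaussian white noise, up to an additive constant. The output variance converges to the inverse Fisher information of the noise, which is optimal when the blur transmits the lowest frequency. For smooth noise laws with exponentially integrable score, the reduction can be reversed from any smaller variance. The order $1/2$ is sharp: at or below it, there are blurs under which Laplace noise cannot be converted to Gaussian noise of any fixed variance. The results are asymptotic in $N$.

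**Keywords:** Image restoration, deblurring, non-Gaussian noise, total variation, Fisher information, comparison of experiments

## 1. Introduction.

We study the recovery of an image from a blurred copy that is corrupted by noise of unknown distribution. With $f$ the original $N\times N$ image, $H$ the blurring matrix and $\xi$ the noise, the observation is

$$g=Hf+\xi. \tag{1.1}$$

For Gaussian noise, a standard method combines least squares with total variation (TV) regularization [20], and the parameter can be selected by generalized cross-validation (GCV) [14]. For other noise, least squares is often replaced by the $\ell_1$ norm [7, 22]. Guo, Li and Ng [11] minimize

$$\|Hf-w\|_2^2+\alpha_1\|f-u\|_2^2+\alpha_2\|w-g\|_1+\alpha_3\|u\|_{TV} \tag{1.2}$$

alternately in $f$, $w$ and $u$. Their update of the auxiliary image is

$$w=Hf+\operatorname{clip}(g-Hf), \tag{1.3}$$

with clipping to $[-\alpha_2/2,\alpha_2/2]$, and their deblurring step is a Tikhonov problem with data $w$. They end by proposing to apply GCV to this step, and they name the obstacle: the noise is not Gaussian.

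This raises a broader question. Can an auxiliary image like $w$ be made into Gaussian data, so that no model or parameter rule has to be redesigned for a new noise? If so, with what variance, and for which blurs? We use the following setting.

*Images.* The grid is $\mathbb Z_N^2$ with periodic boundary conditions, and $N$ is a power of two. Norms are not normalized. Write $\Delta_zf(x)=f(x+z)-f(x)$ and $|z|=|z_1|+|z_2|$. For a fixed $V>0$, let

$$\|f\|_{TV}=\sum_x\sqrt{|\Delta_{e_1}f(x)|^2+|\Delta_{e_2}f(x)|^2},\qquad \mathcal F=\{f:\ 0\le f\le1,\ \|f\|_{TV}\le VN\}.$$

This is the scaling of a digitized picture whose edges have finite total length.

*Blurs.* We take $Hf=k\star f$, where $k\ge0$ and $\sum_xk(x)=1$. The blur has *order* $\beta\in[0,1]$ if, with $A$ independent of $N$,

$$\|\Delta_zk\|_1\le A(|z|/N)^\beta\quad\text{for all }z\in\mathbb Z^2. \tag{1.4}$$

Integrating a fixed point spread function of bounded variation over the pixels gives order $1$. This covers Gaussian, truncated Gaussian, box and out-of-focus blurs. A mask with a fixed number of pixels has only order $0$.

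*Noise.* The entries of $\xi$ are independent, with a common law $P$ on $\mathbb R\cup\{*\}$ that does not depend on $N$. We assume only that $P(\mathbb R)>0$. The symbol $*$ marks a lost pixel, such as a recognizable salt-and-pepper value, and $*+t=*$. We put $\tanh(*)=0$, and compactly supported functions and all derivatives vanish at $*$.

A shift of $P$ cannot be distinguished from a change of brightness. We therefore define the *center* $b$ as the unique solution of $\mathbb E\tanh(\xi(x)-b)=0$. It is zero for symmetric noise. The *Fisher information* is

$$I(P)=\sup\left\{\frac{(\int\chi'\,dP)^2}{\int\chi^2\,dP}:\ \chi\in C^1_c(\mathbb R),\ \int\chi^2\,dP>0\right\},$$

and we set $1/\infty=0$.

Random objects are compared in the *statistical distance*

$$d(X,Y)=\sup_E|\mathbb P(X\in E)-\mathbb P(Y\in E)|.$$

The letter $Z$ denotes an image with independent $N(0,1)$ entries, and $\mathbf 1$ is the constant image.

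### 1.1. Reductions to Gaussian Noise.

**1.1.1. Pseudo-data.** In robust smoothing, variables of the form (1.3) are called pseudo-data. Cox [5] used them to compare M-type splines with least squares splines, and Oh, Nychka and Lee [18] developed them into a general computational method. These works compare particular estimators. They do not show that the pseudo-data have a Gaussian law.

**1.1.2. Asymptotic Equivalence.** Brown and Low [2] and Nussbaum [17] showed that entire nonparametric experiments can be approximated by Gaussian ones. Reiß [19] treated multivariate regression with Gaussian errors. Grama and Nussbaum [10] proved that one-dimensional regression with a known, regular error density and Hölder smoothness above $1/2$ is equivalent to Gaussian regression with variance $1/I(P)$. Their transformation is not explicit. Brown and Zhang [3] gave counterexamples to equivalence at smoothness $1/2$, and Meister and Reiß [16] found a non-Gaussian limit for densities with jumps at their endpoints.

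**1.1.3. Explicit Transformations.** The closest earlier construction is that of Cai and Zhou [4], which builds on [1]. They show that the medians of binned one-dimensional data are asymptotically Gaussian data. The signal must have Hölder exponent above $3/4$, and the unknown symmetric density $p$ must be positive and smooth at zero. The variance per observation is $1/(4p(0)^2)$, which in general exceeds $1/I(P)$.

Lou, Bresler and Pananjady [15] transform known Laplace, Erlang and uniform noise entry by entry, without smoothness of the signal. To make their error bounds small over many pixels, the Gaussian variance must grow with the number of pixels.

### 1.2. Outline.

Our main result is Theorem 3.7. Let the blur have order $\beta>1/2$ and let $f\in\mathcal F$. From $g$ alone, without knowing $P$, $H$, $\beta$, $A$ or $V$, we compute an image $y$ and a number $\hat\sigma$ such that

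$$y\ \approx\ Hf+(b+\delta)\mathbf 1+\hat\sigma Z,\qquad |\delta|\le N^{-1/2},\qquad \hat\sigma^2\to1/I(P).$$

The approximation holds for the joint law of all pixels, within statistical distance $O(1/\log N)$. The noise need not have a density, a moment or any symmetry.

Consequently, every restoration method that commutes with adding constants behaves on $y$ as it does under Gaussian noise. This includes (1.2) with parameters selected by GCV.

We use several known ideas: a pilot estimate from reserved data [17], intersection of confidence intervals [8, 13], estimation of the score [21], and Fourier interpolation [19]. Grama and Neumann [9] used the Skorokhod embedding to couple likelihoods. Here we run the embedding backwards, conditionally on the data, so that it becomes a transformation of the data. Lemma 3.5 then controls the error caused by not knowing $P$.

Section 2 describes the algorithm, and Section 3 proves the main result. Section 4 shows that the variance and the order $1/2$ cannot be improved, and reverses the reduction for regular noise. Section 5 lists the limitations.

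## 2. The Algorithm.

Let $\lambda$ be the power of two with $\log N\le\lambda<2\log N$. Put $\ell=\lambda^{14}$ and $M=N/\ell$, and assume that $N$ is large. Divide the grid into $M^2$ blocks of size $\ell\times\ell$, and reserve the first $\ell/\lambda$ rows of each block.

The first pixel of each block is its *pilot pixel*. The other reserved pixels form a set $\Omega$, with $|\Omega|\ge N^2/(2\lambda)$. The remaining $m=(1-1/\lambda)\ell^2$ pixels of each block are its *working pixels*.

**Step 1.** We first estimate the blurred image. For a pilot pixel $x$ and $r=1,2,4,\dots,M/4$, set

$$F_{x,r}(t)=\frac1{(2r+1)^2}\sum_{z\in\ell\{-r,\dots,r\}^2}\tanh(g(x+z)-t),\qquad C_{x,r}=\{t\in\mathbb R:|F_{x,r}(t)|\le\lambda/r\}.$$

Take the largest $r$ for which $\bigcap_{r'\le r}C_{x,r'}$ is nonempty. Let $\hat\mu$ be equal, on the whole block of $x$, to the point of this closed interval nearest to zero.

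**Step 2.** We next estimate the score of the noise. Let $B$ be the centered cubic B-spline. Put $B_j(t)=B(\lambda t-j)$ for integers $|j|\le\lambda^2$, and $B_\infty=1-\sum_{|j|\le\lambda^2}B_j$. For these $J=2\lambda^2+2$ *labels* $j$, define

$$\varphi_j=(1-1/\lambda)B_j+1/(\lambda J).$$

Then

$$\sum_j\varphi_j=1,\qquad\varphi_j\ge\lambda^{-3}/4,\qquad|\varphi_j'|\le C\lambda,\qquad|\varphi_j''|\le C\lambda^2. \tag{2.1}$$

Let $\hat\pi_j$ and $\hat\pi_j'$ be the averages over $\Omega$ of $\varphi_j(g-\hat\mu)$ and $\varphi_j'(g-\hat\mu)$. Set

$$c_j=\hat\pi_j'/\hat\pi_j,\qquad\hat I=\sum_j\hat\pi_jc_j^2.$$

Note that $\sum_j\hat\pi_jc_j=0$ and $\|c\|_\infty\le C\lambda^4$. If $\hat I=0$, return $y=0$ and $\hat\sigma=1$.

**Step 3.** This step replaces (1.3). It uses the following form of the Skorokhod embedding; see [6].

LEMMA 2.1. *Let $\pi$ be a probability measure, and let $c$ be a bounded function with $\int c\,d\pi=0<\int c^2d\pi$. Draw a pair $(j^-,j^+)$ from the law proportional to*

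$$(c(j^+)-c(j^-))\,1\{c(j^-)\le0<c(j^+)\}\,\pi(dj^-)\pi(dj^+).$$

*Run an independent standard Brownian motion $W$ until the time $\tau$ at which it hits $c(j^-)$ or $c(j^+)$. Let $L$ be the corresponding member of the pair. Then $L$ has law $\pi$, $W_\tau=c(L)$, $\mathbb E\tau=\int c^2d\pi$, and*

$$\mathbb E[\tau^2\mid j^-,j^+]\le C\,(c(j^+)-c(j^-))^4.$$

*Proof.* The normalizing constant is $\int c_+d\pi$. The upper endpoint is hit with probability $-c(j^-)/(c(j^+)-c(j^-))$. Integrating out the other member of the pair shows that $L$ has law $\pi$. Wald's identity gives $\mathbb E\tau$, and Brownian scaling gives the last bound. □

Give each working pixel $x$ the label $j$ with probability $\varphi_j(g(x)-\hat\mu(x))$, independently over pixels. In each block $Q$, list the labels in uniformly random order as $L_1,\dots,L_m$.

For each $i$, draw a pair and a stopped path from their conditional law given $L=L_i$ in Lemma 2.1, applied to $\hat\pi$ and $c$. Explicitly, choose the other label among those on the opposite side of zero, with probability proportional to $\hat\pi_j|c_j|$. Then condition the path to end at $c_{L_i}$.

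Join the $m$ paths and continue with a fresh Brownian motion. Call the resulting path $W$. With an independent $G\sim N(0,1)$, put

$$T=(1-1/\lambda)m\hat I,\qquad S=W_T+\sqrt{T/\lambda}\;G,\qquad v_Q=\hat\mu|_Q+S/T. \tag{2.2}$$

The $m$ paths end at $\sum_ic_{L_i}$, after a time close to $m\hat I$. Thus $v_Q$ resembles a block average of (1.3), with the clipping replaced by a normalized score. The essential difference is that the path is read at a fixed time.

**Step 4.** Finally, we return to the pixel grid. Let $U$ map an image to the $M\times M$ array of its averages over the working pixels of each block. The wave $e^{2\pi i\omega\cdot x/N}$ is mapped to $d_\omega e^{2\pi i\omega\cdot Q/M}$, where $Q\in\mathbb Z_M^2$ and $d_\omega$ is its average over the working pixels of the first block.

For $|\omega|_\infty\le K:=M/\lambda$, we have $|d_\omega-1|\le13/\lambda$. Define

$$(Ev)(x)=\sum_{|\omega|_\infty\le K}\frac{e^{2\pi i\omega\cdot x/N}}{d_\omega M^2}\sum_Qv_Qe^{-2\pi i\omega\cdot Q/M}.$$

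Then $E$ is real, $EU$ fixes all waves with $|\omega|_\infty\le K$, and

$$\|E\|\le\ell/(1-13/\lambda),\qquad\|EU\|\le2. \tag{2.3}$$

Here we used Parseval's identity and $\|U\|\le m^{-1/2}$. The output is

$$s^2=\frac{1+1/\lambda}{T},\qquad\hat\sigma=\frac{s\ell}{1-13/\lambda},\qquad y=Ev+\zeta,$$

where $\zeta$ is a fresh centered Gaussian image with covariance $\hat\sigma^2\mathrm{Id}-s^2EE^T$. This matrix is positive semidefinite by (2.3). Observe that $\hat\sigma^2\hat I$ is deterministic and tends to $1$.

## 3. The Convergence Analysis.

Throughout this section, $f\in\mathcal F$ and (1.4) holds with $1/2<\beta\le1$. We write $\mu=Hf+b\mathbf 1$ and subtract $b$ from the noise, so that the noise has center zero. Put

$$h=\mu-\hat\mu,\qquad\eta=\frac{2\beta-1}{1+\beta},\qquad\rho=N^{-1/2-\eta/4}.$$

Constants $C,\gamma>0$ depend only on $P,A,V,\beta$. The symbol $\tilde O(t)$ denotes a quantity of absolute value at most $C\lambda^Ct$. A probability is *negligible* if it decays faster than every power of $N$.

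We use the Hellinger distance $d_H^2=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$. It satisfies $d\le d_H\le\sqrt{2d}$, and $d_H^2$ is subadditive over product measures.

The first fact is Huber's characterization of Fisher information, applied to $P$ conditioned on $\mathbb R$.

LEMMA 3.1. [12, Section 4.4] *We have $I(P)<\infty$ if and only if the restriction of $P$ to $\mathbb R$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$. In that case $I(P)=\int p'^2/p$.*

In particular, $I(P)>0$. When $I(P)$ is finite, the *score* is $\psi=-p'/p$, with $\psi=0$ at $*$ and where $p=0$.

We now record the smoothness that the blur provides. Let $D_z\mu(x)=\mu(x+z)-2\mu(x)+\mu(x-z)$. For dyadic $R$, let $\mu^{[R]}$ be the part of $\mu$ with frequencies $R\le|\omega|_\infty<2R$.

LEMMA 3.2. *For all $z$ and $R$,*

$$\|\Delta_z\mu\|_\infty\le A(|z|/N)^\beta,\qquad\|\Delta_z\mu\|_1\le VN|z|,$$

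$$\|D_z\mu\|_1+\|\Delta_z\mu\|_2^2\le CN^2(|z|/N)^{1+\beta},\qquad\|\mu^{[R]}\|_2^2\le CN^2R^{-1-2\beta}.$$

*Proof.* We have $\|\Delta_zf\|_2^2\le\|\Delta_zf\|_1\le VN|z|$, and

$$\Delta_z\mu=\Delta_zk\star f=k\star\Delta_zf,\qquad D_z\mu=-\Delta_zk\star\Delta_{-z}f.$$

Young's inequality and $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$ give the first three bounds. Young's inequality also gives $\|D_z\mu\|_2^2\le CN^2(|z|/N)^{1+2\beta}$.

Take $z=\max\{1,N/(4R)\}e_i$. The multiplier of $D_z$ is $-4\sin^2(\pi\omega\cdot z/N)$, which has modulus at least $2$ when $R\le|\omega_i|<2R$ and $|\omega_i|\le N/2$. Summing over $i=1,2$ proves the last bound. □

The next lemma is one of the places where $\beta>1/2$ is needed.

LEMMA 3.3. *Outside an event of negligible probability, $\|h\|_4^4=\tilde O(N^{-\eta})$.*

*Proof.* Let $\Lambda(t)=\mathbb E\tanh(\xi(x)+t)$. Then $\Lambda(0)=0$, $|\Lambda'|\le1$ and $|\Lambda''|\le1$. Also $\Lambda'\ge\kappa_0$ on $[-2,2]$ for some $\kappa_0>0$.

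Put $a_r(x)=|\mathbb EF_{x,r}(\mu(x))|$. The window is symmetric about $x$, so Taylor's formula bounds $a_r(x)$ by the window average of $\frac12|D_z\mu(x)|+\frac12|\Delta_z\mu(x)|^2$. It is also bounded by the window average of $|\Delta_z\mu(x)|$. By Lemma 3.2,

$$a_r(x)\le C(r\ell/N)^\beta,\qquad\sum_{x\ \mathrm{pilot}}a_r(x)=\tilde O(N^{1-\beta}r^{1+\beta}). \tag{3.1}$$

Let $r(x)\le M/4$ be the largest dyadic number such that $a_r(x)\le\lambda/(2r)$ for all dyadic $r\le r(x)$. The first bound in (3.1) gives

$$r(x)\ge r_0:=\gamma M^{\beta/(1+\beta)}.$$

For each $x$ and $r$, consider the three points $\mu(x)$ and $t_\pm=\mu(x)\pm3\lambda/(\kappa_0r)$. At each of them, Hoeffding's inequality gives

$$|F_{x,r}-\mathbb EF_{x,r}|\le\lambda/(2r)$$

except with probability $2e^{-\lambda^2/2}$. The union of these exceptions is negligible, and we work outside it.

Then $\mu(x)\in C_{x,r}$ for all $r\le r(x)$. Hence $\hat\mu(x)\in C_{x,r(x)}$. For $r=r(x)$, the lower bound on $\Lambda'$ gives $F_{x,r}(t_+)\le-2\lambda/r$ and $F_{x,r}(t_-)\ge2\lambda/r$. Since $F_{x,r}$ is nonincreasing,

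$$|h(x)|\le3\lambda/(\kappa_0r(x)).$$

If $r(x)=r<M/4$, then $a_{2r}(x)>\lambda/(4r)$. By (3.1), there are $\tilde O(N^{1-\beta}r^{2+\beta})$ such pilot pixels. Summing over dyadic $r\ge r_0$, and adding the pixels with $r(x)=M/4$, we obtain

$$\sum_{x\ \mathrm{pilot}}h(x)^4=\tilde O\big(N^{1-\beta}r_0^{\beta-2}+N^{-2}\big)=\tilde O(N^{-\eta}).$$

Passing to the other pixels of each block multiplies this bound by $C\ell^2$. It also adds at most

$$C\sum_{|z|_\infty<\ell}\|\Delta_z\mu\|_\infty^3\|\Delta_z\mu\|_1=\tilde O(N^{1-3\beta}).$$

Since $3\beta-1\ge\eta$, the lemma follows. □

Let $\pi_j(t)=\mathbb E\varphi_j(\xi(x)+t)$. Given the reserved pixels, the label of a working pixel $x$ has law $\pi(h(x))$. Let $h_0$ be the average of $h$ over $\Omega$, and put

$$I_N=\sum_j\pi_j'(0)^2/\pi_j(0).$$

LEMMA 3.4. *We have $I_N\to I(P)$. There is an event $\mathcal E$, determined by the reserved pixels and with negligible complement, on which the bound of Lemma 3.3 holds and*

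$$h_0=\tilde O(\rho),\qquad\hat I=I_N+\tilde O(\rho).$$

*On $\mathcal E$ there is also a vector $u$, with $\sum_j\hat\pi_ju_j=0$ and $\|u\|_\infty\le C\lambda^{9/2}/N$, such that*

$$\frac{\pi_j(t)}{\hat\pi_j}=1+(t-h_0)c_j+u_j+\tilde O(t^2+\rho^2)\quad\text{for all }j,t. \tag{3.2}$$

*Proof.* Suppose first that $I(P)<\infty$. Integration by parts shows that $\pi_j'(0)/\pi_j(0)$ is the conditional mean of the score given the label $j$. Jensen's inequality gives $I_N\le I(P)$.

For the lower bound, fix $\chi\in C_c^1$, and put $\chi_j=\chi(j/\lambda)$ and $\chi_\infty=0$. Uniformly on $\mathbb R$,

$$\sum_j\chi_jB_j'\to\chi',\qquad\sum_j\chi_j^2B_j\to\chi^2.$$

The first limit holds because its left side is a weighted average of nearby difference quotients of $\chi$. By the Cauchy–Schwarz inequality,

$$I_N\ge\frac{(\sum_j\chi_j\pi_j'(0))^2}{\sum_j\chi_j^2\pi_j(0)}\longrightarrow\frac{(\int\chi'dP)^2}{\int\chi^2dP}.$$

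This proves $I_N\to I(P)$, also when $I(P)=\infty$.

Now condition on pilot pixels for which Lemma 3.3 holds. The average of $h^2$ over $\Omega$ is at most $(\|h\|_4^4/|\Omega|)^{1/2}=\tilde O(\rho^2)$. In particular, $h_0=\tilde O(\rho)$.

Let $\epsilon_j$ be the deviation of $\hat\pi_j$ from its conditional mean, so that $\sum_j\epsilon_j=0$. By Hoeffding's inequality, outside a negligible event, all $|\epsilon_j|$ are at most $\lambda|\Omega|^{-1/2}$, and the deviations of all $\hat\pi_j'$ are $\tilde O(1/N)$. This defines $\mathcal E$. Taylor's formula and (2.1) give

$$\hat\pi_j=\pi_j(0)+h_0\pi_j'(0)+\epsilon_j+\tilde O(\rho^2),\qquad\hat\pi_j'=\pi_j'(0)+\tilde O(\rho).$$

Together with $\hat\pi_j,\pi_j(0)\ge\lambda^{-3}/4$, these imply the estimate for $\hat I$.

Put $u_j=-\epsilon_j/\hat\pi_j$. Subtract the first display from $\pi_j(t)=\pi_j(0)+t\pi_j'(0)+\tilde O(t^2)$, and divide by $\hat\pi_j$. This gives (3.2). □

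From now on we condition on reserved pixels in $\mathcal E$. Then $\gamma\le\hat I\le C\lambda^C$.

The vector $u$ cannot be discarded. Its size is about $1/N$ and it acts on about $N^2$ labels, so its effect on their joint law need not vanish. We will see that its component along $c$ only shifts the brightness, and that Step 3 suppresses the orthogonal component.

Fix a block. Let $\mathbb P_0$ be the law of the variables of Step 3 when the labels are i.i.d. with law $\hat\pi$. By Lemma 2.1 and the strong Markov property, under $\mathbb P_0$ the pairs are i.i.d., and $W$ is a standard Brownian motion independent of them. In particular,

$$S\sim N(0,T'),\qquad T'=(1+1/\lambda)T.$$

Let $\tau_i$ be the duration of the $i$th path, and let $\tau=\sum_{i\le m}\tau_i$.

LEMMA 3.5. *If $\sum_j\hat\pi_jw_j=\sum_j\hat\pi_jw_jc_j=0$, then*

$$\mathbb E_0\Big(\mathbb E_0\Big[\sum_{i\le m}w_{L_i}\,\Big|\,S\Big]\Big)^2\le C\,\frac{\lambda m}{T}\,\|w\|_\infty^2\|c\|_\infty^2.$$

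*Proof.* Since $L_i$ is one of the two members of the $i$th pair, we can write

$$w_{L_i}=p_i+q_ic_{L_i},$$

where $p_i$ and $q_i$ depend only on that pair. Given the pair, $c_{L_i}$ has mean zero and second moment equal to the conditional mean of $\tau_i$. Therefore

$$\mathbb E_0p_i=\mathbb E_0w_{L_i}=0,\qquad\mathbb E_0[q_i\tau_i]=\mathbb E_0[q_ic_{L_i}^2]=\mathbb E_0[w_{L_i}c_{L_i}]=0.$$

Moreover, $|q_i|\le2\|w\|_\infty/(c_{j^+}-c_{j^-})$. Lemma 2.1 then yields

$$\mathbb E_0[q_i^2\tau_i^2]\le C\|w\|_\infty^2\|c\|_\infty^2.$$

The $p_i$ are independent of $S$, so they contribute nothing to the conditional expectation. The remaining sum is $\int_0^\infty q(t)\,dW_t$, where $q(t)=q_i$ during the $i$th path and $q(t)=0$ after $\tau$.

Put $D=\int_0^Tq(t)\,dt$. Then $|D|$ is at most the largest absolute partial sum of the i.i.d. centered variables $q_i\tau_i$. By Doob's inequality,

$$\mathbb E_0D^2\le Cm\|w\|_\infty^2\|c\|_\infty^2.$$

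Let $\mathcal G_t$ be generated by all pairs, by $G$, and by $W$ up to time $t$. For a bounded function $\phi$ with bounded continuous derivative,

$$\phi(S)=\mathbb E_0[\phi(S)\mid\mathcal G_0]+\int_0^T\mathbb E_0[\phi'(S)\mid\mathcal G_t]\,dW_t.$$

We apply the Itô isometry and then integrate by parts in $G$, which is independent of $D$:

$$\mathbb E_0\Big[\phi(S)\int_0^\infty q\,dW\Big]=\mathbb E_0[\phi'(S)D]=\sqrt{\lambda/T}\;\mathbb E_0[\phi(S)GD].$$

The last expression is at most $\sqrt{\lambda/T}\,\|\phi(S)\|_{L^2}\|D\|_{L^2}$ in absolute value. Such functions $\phi$ are dense in $L^2$, and the lemma follows. □

Define

$$\kappa=\hat I^{-1}\sum_j\hat\pi_ju_jc_j,\qquad\delta=\kappa-h_0.$$

Since $|\kappa|\le\|u\|_\infty\hat I^{-1/2}$, we have $\delta=\tilde O(\rho)$.

LEMMA 3.6. *Given reserved pixels in $\mathcal E$, the array $v$ is within statistical distance $C/\lambda$ of an array of independent variables with laws $N((U\mu)_Q+\delta,\,s^2)$.*

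*Proof.* Fix a block $Q$, and let $x_1,\dots,x_m$ be its working pixels. Put

$$\varepsilon_Q=\rho+\max_Q|h|,\qquad\theta=(Uh)_Q+\delta.$$

By Lemma 3.3, $\sum_Q\varepsilon_Q^4=\tilde O(N^{-\eta})$. Thus each $\varepsilon_Q$ is bounded by a negative power of $N$, and $\theta=\tilde O(\varepsilon_Q)$.

The true law of the variables of Step 3 has density

$$\mathcal L=\frac1{m!}\sum_\nu\prod_{i\le m}\frac{\pi_{L_i}(h(x_{\nu(i)}))}{\hat\pi_{L_i}}$$

with respect to $\mathbb P_0$, where $\nu$ runs over all permutations. By (3.2), every factor is $1+\tilde O(\varepsilon_Q)$. Since $m=\tilde O(1)$, we have $\mathcal L\ge1/2$.

Expand the product. Averaging over $\nu$ replaces $h$ by $(Uh)_Q$ in the linear term. Using $W_\tau=\sum_ic_{L_i}$, we obtain the pointwise estimate

$$\mathcal L=1+\theta W_\tau+\sum_{i\le m}w_{L_i}+\tilde O(\varepsilon_Q^2),\qquad w=u-\kappa c. \tag{3.3}$$

The density of $S$ with respect to $N(0,T')$ is $\mathbb E_0[\mathcal L\mid S]$. We treat the two sums in (3.3) separately.

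The vector $w$ satisfies the assumptions of Lemma 3.5, and $\|w\|_\infty\le C\lambda^{17/2}/N$. Also $m/T\le C$ and $\|c\|_\infty\le C\lambda^4$. Hence the conditional expectation of $\sum_iw_{L_i}$ has squared $L^2$ norm at most $C\lambda^{26}/N^2$.

For $W_\tau$, optional stopping gives $\mathbb E_0[W_\tau\mid S]=\mathbb E_0[W_{\tau\wedge T}\mid S]$. Furthermore,

$$\mathbb E_0[W_T\mid S]=\frac{T}{T'}S,\qquad\mathbb E_0(W_T-W_{\tau\wedge T})^2\le T\,\mathbb P_0(\tau<T).$$

The $\tau_i$ are i.i.d. and nonnegative, with mean $\hat I$ and second moment at most $C\lambda^{16}$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\mathbb P_0(\tau<T)\le\exp\Big(-\frac{(m\hat I/\lambda)^2}{Cm\lambda^{16}}\Big)\le e^{-\gamma\lambda^{10}}.$$

The density of $N(\theta T,T')$ with respect to $N(0,T')$ differs from $1+\theta TS/T'$ by a function of squared $L^2$ norm $e^x-1-x$, where $x=\theta^2T^2/T'$. This is $\tilde O(\varepsilon_Q^4)$.

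For nonnegative $a_1,a_2$ with $a_1\ge1/2$, we have $(\sqrt{a_1}-\sqrt{a_2})^2\le2(a_1-a_2)^2$. Combining the estimates,

$$d_H^2\big(S,N(\theta T,T')\big)\le\tilde O(\varepsilon_Q^4)+\tilde O(e^{-\gamma\lambda^{10}})+C\lambda^{26}/N^2.$$

The $N^2/\lambda^{28}$ blocks are conditionally independent, and these bounds sum to at most $C/\lambda^2$. Finally, $\hat\mu|_Q+\theta=(U\mu)_Q+\delta$ and $T'/T^2=s^2$. The lemma follows from (2.2). □

We can now state the main result.

THEOREM 3.7. *Fix $1/2<\beta\le1$, $A,V>0$, and any noise law $P$ with $P(\mathbb R)>0$. Let $(y,\hat\sigma)$ be the output of Steps 1–4. For all large $N$, every blur satisfying (1.4) and every $f\in\mathcal F$, there is a random number $\delta$ with $|\delta|\le N^{-1/2}$ such that*

$$d\Big((\hat\sigma,\delta,y),\ (\hat\sigma,\delta,\ Hf+(b+\delta)\mathbf 1+\hat\sigma Z)\Big)\le\frac C{\log N},$$

*where $Z$ is independent of $(\hat\sigma,\delta)$ and $C=C(P,A,V,\beta)$. Moreover, $\hat\sigma^2\to1/I(P)$ in probability, uniformly in $f$ and $H$.*

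*Proof.* Use the $\delta$ defined above on $\mathcal E$, and put $\delta=0$ elsewhere. Condition on reserved pixels in $\mathcal E$. This fixes $\hat\sigma$ and $\delta$.

By Lemma 3.6 and the choice of $\zeta$, the image $y$ is within distance $C/\lambda$ of $EU\mu+\delta\mathbf 1+\hat\sigma Z$. Since $EU$ fixes all frequencies up to $K$, Lemma 3.2 and (2.3) give

$$\|EU\mu-\mu\|_2^2\le9\sum_{R\ge K}\|\mu^{[R]}\|_2^2=\tilde O(N^{1-2\beta}).$$

Replacing $EU\mu$ by $\mu$ changes the Gaussian law by at most $\|EU\mu-\mu\|_2/(2\hat\sigma)$ in statistical distance. This is $\tilde O(N^{1/2-\beta})$, because $\hat\sigma^{-2}\le\hat I=\tilde O(1)$.

Now integrate over the reserved pixels and add the negligible probability of $\mathcal E^c$. The last assertion follows from Lemma 3.4 and $\hat\sigma^2\hat I\to1$. □

Let $\Pi_0$ subtract the mean of an image. For a given noise law and sequence of blurs, call a level $\sigma>0$ *attainable* if there are randomized maps $\Psi_N$, not depending on $f$, such that

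$$\sup_{f\in\mathcal F}d\big(\Pi_0\Psi_N(g),\ \Pi_0(Hf+\sigma Z)\big)\to0.$$

COROLLARY 3.8. *Under the assumptions of Theorem 3.7, the following hold.*

*(i) Every $\sigma$ with $\sigma^2>1/I(P)$ is attainable.*

*(ii) Let $\Phi$ be a measurable restoration method with $\Phi(y+t\mathbf 1,\sigma)=\Phi(y,\sigma)+t\mathbf 1$ for all $t$. Then*

$$d\big(\Phi(y,\hat\sigma)-(b+\delta)\mathbf 1,\ \Phi(Hf+\hat\sigma Z,\hat\sigma)\big)\le C/\log N.$$

*Proof.* For (i), add Gaussian white noise of variance $(\sigma^2-\hat\sigma^2)_+$ to $y$. For (ii), use the fact that applying a map cannot increase $d$. □

REMARK 1. Since $H\mathbf 1=\mathbf 1$, the alternating algorithm for (1.2), started from the data, commutes with adding constants. The GCV score of its Tikhonov step is unchanged by that addition. Thus, when the procedure proposed in [11] is run on $y$ for any fixed number of iterations, its selected parameters and its restored image, up to a constant, have asymptotically the same law as under Gaussian noise of level $\hat\sigma$.

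REMARK 2. If the noise is uniform, or leaves a fixed positive fraction of the pixels untouched as in the experiments of [11], then $I(P)=\infty$. For blurs of order above $1/2$, every $\sigma>0$ is then attainable.

## 4. Optimality Results.

In this section, the randomized maps may depend on $P$, $H$ and $V$, and constants may depend on $\sigma$.

The test images in Theorems 4.1 and 4.3 have mean $1/2$. For such images, $Hf+\sigma Z$ is recovered in law from $\Pi_0(Hf+\sigma Z)$ by adding an independent $N(1/2,\sigma^2/N^2)$ multiple of $\mathbf 1$. We may therefore omit $\Pi_0$ in those two proofs.

We also use the following bound. If $I=I(P)<\infty$ and $P_t$ is $P$ shifted by $t$, then

$$d_H^2(P_t,P_{t'})\le\|(\sqrt p)'\|_{L^2}^2(t-t')^2=I(t-t')^2/4. \tag{4.1}$$

### 4.1. The Variance.

THEOREM 4.1. *Suppose that $|\sum_xk(x)e^{2\pi ix_1/N}|$ is bounded away from zero. Then every attainable level satisfies $\sigma^2\ge1/I(P)$.*

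*Proof.* We may assume $I=I(P)<\infty$. Take $f_0=\mathbf 1/2$ and $f_1(x)=1/2+t_N\cos(2\pi x_1/N)$. Choose $t_N=O(1/N)$ so that $a=H(f_1-f_0)$ has $\|a\|_2=1$. Both images belong to $\mathcal F$ for large $N$.

By (4.1), the Hellinger affinity $1-d_H^2/2$ of the two laws of $g$ is at least

$$\prod_x\big(1-Ia(x)^2/8\big)\to e^{-I/8}.$$

The affinity of the two Gaussian laws is $e^{-1/(8\sigma^2)}$. Affinity cannot decrease under a randomized map, and it is uniformly continuous with respect to $d$. Hence $\sigma^{-2}\le I$. □

### 4.2. The Reverse Reduction.

Call $P$ *regular* if $\sqrt p\in W^{2,2}(\mathbb R)$ and $\int e^{\gamma|\psi|}dP<\infty$ for some $\gamma>0$. Cauchy, Student and logistic noise are regular.

So is any noise with an independent additive Gaussian component. In that case $p'/p$ and $p''/p$ are conditional expectations of polynomials of degrees one and two in that component, and Jensen's inequality gives both conditions.

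THEOREM 4.2. *Let $P$ be regular, let the blur have order $\beta>1/2$, and let $0<\sigma^2<1/I(P)$. There are randomized maps $\Psi_N$ such that*

$$\sup_{f\in\mathcal F}d\big(\Psi_N(Hf+\sigma Z),\ g\big)\to0.$$

*Proof.* Write $I=I(P)$ and $Y=Hf+\sigma Z$. Choose $a>0$ with $\sigma_1^2:=\sigma^2(1+a^2)<1/I$. With a fresh white noise $Z'$, the images

$$Y'=Y+a\sigma Z',\qquad Y''=Y-\sigma Z'/a$$

are independent Gaussian observations of $Hf$.

Apply Step 1 to $Y''$. Let $\tilde\mu$ be the point of the compact convex set $H\mathcal F$ nearest to the result in the $\ell_4$ norm, and put $h=Hf-\tilde\mu$. The projection at most doubles the error. By Lemma 3.3, outside a negligible event,

$$\|h\|_4^4=\tilde O(N^{-\eta}),\qquad\|h\|_2^2\le N\|h\|_4^2\le N.$$

We condition on such a $Y''$.

Lemma 3.2 applies to both $Hf$ and $\tilde\mu$. Splitting the frequencies at a dyadic $R$ comparable to $N^{1/4}$ gives

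$$\|\Delta_{e_i}h\|_2^2\le C(R/N)^2\|h\|_2^2+CR^{1-2\beta}\le CN^{-(2\beta-1)/4}.$$

Let $\bar h$ be obtained by averaging $h$ over each full block. Then

$$\|h-\bar h\|_2^2\le2\max_{|z|_\infty<\ell}\|\Delta_zh\|_2^2=\tilde O(N^{-(2\beta-1)/4}). \tag{4.2}$$

Fix a block $Q$. Put $\theta=\bar h|_Q$ and $T=\ell^2/\sigma_1^2$. The variable $\sigma_1^{-2}\sum_{x\in Q}(Y'-\tilde\mu)(x)$ has law $N(\theta T,T)$. Taking it as the endpoint and adding an independent Brownian bridge, we obtain a Brownian motion $W$ with drift $\theta$ on $[0,T]$.

Let $c$ be $\psi1\{|\psi|\le\lambda^2\}$ minus its $P$-mean. Then

$$\|c\|_\infty\le2\lambda^2,\qquad\int c^2dP\le I,\qquad\|c-\psi\|_{L^2(P)}\le Ce^{-\gamma\lambda^2}.$$

Perform the construction of Lemma 2.1, with $P$ and $c$, successively $\ell^2$ times along $W$. This produces a value $X_x$ for each $x\in Q$. Output $\tilde\mu(x)+X_x$, or zero if the time $T$ runs out.

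For the analysis, extend $W$ beyond $T$ with the same drift. The total duration $\tau$ is a sum of $\ell^2$ i.i.d. terms. Without drift, each term has mean at most $I$ and is dominated by the exit time from $[-2\lambda^2,2\lambda^2]$. Since $T-\ell^2I\ge\gamma\ell^2$, Bernstein's inequality gives $\mathbb P_0(\tau>T)\le e^{-\gamma\ell^2/\lambda^8}$. By Girsanov's formula and the Cauchy–Schwarz inequality,

$$\mathbb P_\theta(\tau>T)\le e^{\theta^2T/2}\,\mathbb P_0(\tau>T)^{1/2},$$

which is negligible. We may therefore work with the extended process.

In that process the $X_x$ of the block are i.i.d. By Girsanov's formula at the first exit time $\tau_1$, their density with respect to $P$ is

$$r_\theta(t)=e^{\theta c(t)}\,\mathbb E_0\big[e^{-\theta^2\tau_1/2}\mid X=t\big].$$

The square root of the last factor lies between $1-\frac12\theta^2\mathbb E_0[\tau_1\mid X=t]$ and $1$. Consequently,

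$$\|\sqrt{r_\theta}-1-\theta c/2\|_{L^2(P)}\le C\lambda^4\theta^2.$$

Regularity gives $\|\sqrt{p(\cdot-\theta)}-(1+\theta\psi/2)\sqrt p\|_{L^2}\le C\theta^2$. Combining these two bounds with (4.1),

$$d_H^2(r_\theta P,P_{h(x)})\le C\big(\lambda^8\theta^4+e^{-\gamma\lambda^2}+(h(x)-\theta)^2\big).$$

The sum over all pixels tends to zero, by (4.2) and $\|\bar h\|_4\le\|h\|_4$. Thus the output is close in law to $\tilde\mu+h+\xi=g$. □

For regular noise, any method that uses $g$ can therefore be imitated from Gaussian data of variance slightly below $1/I(P)$. Theorem 3.7 loses only the overall brightness and an arbitrarily small relative amount of variance.

### 4.3. The Order of the Blur.

THEOREM 4.3. *Let $0\le\beta\le1/2$, and suppose that*

$$\|\Delta_{e_1}k\|_1\le AN^{-\beta},\qquad\|\Delta_{e_1}k\|_\infty\ge A^{-1}N^{-\beta}. \tag{4.3}$$

*If the noise has the Laplace density $\frac12e^{-|t|}$, then no level $\sigma>0$ is attainable.*

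*Proof.* Let $n=\lfloor\min\{1,V/4\}N\rfloor$ and $x_j=(0,j)$ for $1\le j\le n$. For independent fair signs $s_j$, put

$$f=\tfrac12\mathbf 1+\tfrac12N^{\beta-1/2}\sum_js_j\big(1_{\{x_j\}}-1_{\{x_j+e_1\}}\big).$$

Then $f\in\mathcal F$, and $Hf=\frac12\mathbf 1+\sum_js_jv(\cdot-x_j)$. By (4.3), the pattern $v$ satisfies

$$\|v\|_1\le a:=\tfrac12AN^{-1/2},\qquad|v(x_*)|\ge N^{-1/2}/(2A)$$

at some point $x_*$. We assume $v(x_*)>0$; otherwise reverse the sign of $\Gamma$ below.

Let $R=2A^2\sigma$ and $\Gamma(t)=\operatorname{sign}(t)1\{|t|>R\sigma\}$. For an image $Y$, define

$$\Gamma_j=\Gamma\big(Y(x_j+x_*)-\tfrac12\big),\qquad X=n^{-1/2}\sum_j(s_j\Gamma_j-a\Gamma_j^2).$$

We compare the laws of $X$ in two cases.

*Case 1.* Let $Y$ be any randomized function of $g$. Flipping one sign changes the log-likelihood of $g$ by at most $2a$. Hence

$$|\mathbb E[s_j\mid g,Y,s_1,\dots,s_{j-1}]|\le\tanh a\le a.$$

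Since $|\Gamma_j|=\Gamma_j^2$, this gives $\mathbb EX\le0$. It also shows that $\sum_js_j\Gamma_j$ is a martingale with bounded increments plus a term of size at most $an$. Thus $\mathbb EX^2\le C$.

*Case 2.* Let $Y=Hf+\sigma Z$. Given the signs, the variables $Y(x_j+x_*)-\frac12$ are independent Gaussians, with means $m_j$ satisfying $|m_j|\le a$. Also $\mathbb E[s_jm_j]=v(x_*)$.

Let $\phi$ be the standard normal density. Taylor expansion in $m_j$ and the Gaussian tail bound give

$$\mathbb E[s_j\Gamma_j]=\frac{2\phi(R)}\sigma v(x_*)+O(N^{-1}),\qquad\mathbb E\Gamma_j^2\le\frac{2\phi(R)}R+O(N^{-1/2}).$$

By the choice of $R$,

$$\mathbb EX\ge\sqrt{n/N}\,\frac{\phi(R)}{2A\sigma}-o(1)\ge\gamma>0.$$

Given the signs, the summands of $X$ are independent and bounded, with means $O(N^{-1/2})$. So again $\mathbb EX^2\le C$.

Let $d_*$ be the statistical distance between the two joint laws of the signs and $Y$. By the Cauchy–Schwarz inequality,

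$$\gamma\le|\mathbb E_1X-\mathbb E_2X|\le(2d_*)^{1/2}(\mathbb E_1X^2+\mathbb E_2X^2)^{1/2}.$$

Therefore $d_*$ is bounded away from zero, uniformly over the randomized map. Since $d_*$ is the average over the signs of the distance for a fixed $f$, the theorem follows. □

REMARK 3. For $0<\beta<1$, take $k(x)$ proportional to $(1+|x|)^{\beta-2}$, with $|x|$ the distance to the origin on the torus. The normalizing sum is comparable to $N^\beta$. Splitting the sum at $|x|=2|z|$ proves (1.4), and comparing $k(0)$ with $k(e_1)$ completes (4.3). For this family, Laplace noise can be reduced to Gaussian noise of some fixed variance if and only if $\beta>1/2$. The identity and every fixed finite mask satisfy (4.3) with $\beta=0$.

## 5. Concluding Remarks.

We have shown that, for images in $\mathcal F$ and blurs of order above $1/2$, arbitrary i.i.d. additive noise can be converted into Gaussian noise up to an additive constant. The law of the noise affects the limiting output only through its center and its Fisher information. The order $1/2$ is sharp.

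Several limitations remain.

- The block size $\lambda^{14}$ was chosen to simplify the proof and exceeds any practical image size. We have made no numerical experiments.
- The results concern the corrected image $y$. We do not claim that the image $w$ in (1.3) is Gaussian, or that GCV is optimal under Gaussian noise.
- Theorems 3.7 and 4.2 approach the variance $1/I(P)$ from the two sides. They do not give Le Cam equivalence at exactly that variance, and Theorem 4.2 does not cover Laplace noise.
- Signal-dependent noise, non-periodic boundary conditions and linear motion blur are outside our assumptions.

A natural next step is to find a version of Step 3 that works with small blocks and can be used inside the alternating iteration for (1.2).
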